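# Learning Nested Protection Levels with Any Number of Fare Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to one logarithmic factor, the minimax regret of learning protection levels from censored sales in the classical single-leg model of revenue management. A seller has $C$ seats and $n$ fare classes with unknown, independent demands, and observes only what it sells. The guarantees we know of for this problem, beginning with van Ryzin and McGill (2000), all deteriorate as $n$ grows. We give a polynomial-time procedure, the *ladder method*, whose regret over $T$ departures is $O(C\sqrt T\log T)$ times the highest fare, for every $n$. It applies to both indivisible and divisible capacity, needs no regularity of the demand distributions, and is never told whether a customer was refused. Regret of order $C\sqrt T$ is unavoidable even with two classes and no censoring. We also show that independence is needed: without it, a single seat can force regret of order $T^{2/3}$.

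## 1 Introduction

Perishable capacity is commonly rationed through protection levels. Consider a seller with $C$ seats and $n$ classes of customers, who pay known fares $1=f_1\ge\dots\ge f_n>0$. Class $n$ books first and class 1 books last. Before each departure the seller posts a *nested* integer vector

$$0=\theta_0\le\theta_1\le\dots\le\theta_n=C,$$

where $\theta_j$ seats are held back for classes $1,\dots,j$. If class $j$ requests $D_j$ seats, the inventory evolves as

$$x_n=C,\qquad x_{j-1}=\max\{\theta_{j-1},\,x_j-D_j\}.\tag{1}$$

Class $j$ buys $s_j=x_j-x_{j-1}$ seats, and the expected revenue is $\mathrm{Rev}(\theta)=\mathbb E\sum_jf_js_j$. The demands are nonnegative integers, independent across classes and i.i.d. across departures. In this model a nested vector is optimal among all booking policies (Wollmer, 1992; Brumelle and McGill, 1993). We write $\mathrm{OPT}=\max_\theta\mathrm{Rev}(\theta)$.

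When the demand distributions are unknown, the vectors $\theta^1,\dots,\theta^T$ must be learned. We ask for a learner with two properties.

1. *Sales-only feedback.* After each departure it sees $s_1,\dots,s_n$ and nothing else.

2. *Class-free regret.* Its regret
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(\mathrm{OPT}-\mathrm{Rev}(\theta^t)\big)$$
is of order $C\sqrt T$ up to logarithms, however large $n$ is.

The first property has been studied since van Ryzin and McGill (2000), but to our knowledge it has remained open whether it is compatible with the second. The difficulty is that the levels form a chain. The right value of $\theta_j$ depends on all classes that book later, so errors can accumulate. Moreover, the levels we post determine which parts of the demand distributions we see.

A natural remedy is to merge nearby fares into $m$ groups, which costs $CT/m$. This alone is not enough. Combined with a regret bound of order $Cm^a\sqrt T$, it gives $CT^{1-1/(2a+2)}$, which misses the target for every $a>0$.

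Our method maintains a floor and a ceiling for each level. It picks one of the two at random for every level, puts the resulting vector in order, and posts it. To analyze it, we first study backward induction from censored data in general. We show that errors do not accumulate along the chain if the data satisfy a condition we call *coverage*. We then show that random play between floor and ceiling provides coverage with an absolute constant, while losing little revenue.

### 1.1 A preview of results: the price of a fare class

All constants in the following bounds on expected regret are absolute.

| Demands across classes | Feedback | Regret | Result |
|---|---|---|---|
| Independent, any $n$ | Sales only | $O(C\sqrt T\log T)$ | Theorem 1, Corollary 1 |
| Independent, $n=2$ | Full demand | $\Omega(C\sqrt T)$ | Proposition 4 |
| Dependent, $n\asymp T^{1/3}$, $C=1$ | Sales only | $\Omega(T^{2/3})$ | Proposition 5 |

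Under independence, additional classes, censoring and indivisibility together cost at most a factor of order $\log T$.

### 1.2 Related work

Van Ryzin and McGill (2000) turn the optimality conditions of Brumelle and McGill (1993) into a stochastic approximation scheme for continuous demand. They prove convergence, with a rate bound whose exponent worsens with each further class. They also restore the order of crossed levels by a running maximum, a device we borrow. Kunnumkal and Topaloglu (2009) obtain convergence for discrete demand. Huh and Rusmevichientong (2014) obtain $\sqrt T$ regret through biased gradients, with a constant that grows with $n$. Agarwal, Ghuge, Nagarajan and Zhuo (2024) treat this problem within a general theory of optimistic learning for monotone stochastic optimization. Their regret is $\sqrt{T\log T}$ times a factor polynomial in $n$.

A second line of work seeks sample complexity bounds that do not grow with the number of stages. Examples are Xie, Ma and Xin (2024) for inventory policies and Jin, Kesselheim, Ma and Singla (2024) for posted prices. Both use uncensored samples. The idea that the errors of an empirical dynamic program cancel as a martingale appears in the latter paper. Our variance bound follows the total-variance argument of Azar, Munos and Kappen (2013), and our outer loop is phased elimination (Even-Dar, Mannor and Mansour, 2006). What we add is a way to keep this cancellation when the data are censored by the learner's own, nearly optimal, decisions.

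Finally, Han, Fan, Zhang and Zhou (2026) study sample-average methods for inventory control with censored demand. Ball and Queyranne (2009) and Balseiro, Kroer and Kumar (2022) study protection levels through competitive ratios for a single departure.

## 2 Methods

This section describes the optimal policy and then our procedure. Proofs not given in the text are in Appendices A and B.

**Notation.** Logarithms are natural unless marked otherwise, and $a_+=\max\{a,0\}$. The variable $z$ is an integer. "Seat $z$" is the seat whose sale takes the inventory from $z$ to $z-1$. A *round* is one departure.

### 2.1 Background: seat values

Put $f_{n+1}=0$ and define

$$u_0(z)=\mathbb 1\{z\le0\},\qquad g_j(z)=\mathbb E\,u_{j-1}(z-D_j),\qquad u_j(z)=\min\{f_{j+1},g_j(z)\}.\tag{2}$$

By induction, these functions are nonincreasing, $g_j(z)=f_j$ for $z\le0$, and

$$0\le u_{j-1}\le g_j\le f_j.\tag{3}$$

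Let
$$\theta_j^*=\max\{z\in\{0,\dots,C\}:g_j(z)\ge f_{j+1}\}.$$
We set $\theta^*_j=0$ for $j\le0$ and $\theta^*_j=C$ beyond the last class. If $g_j(z)\ge f_{j+1}$, then (3) gives $g_{j+1}(z)\ge f_{j+1}\ge f_{j+2}$, so $\theta^*$ is nested.

The next result is a seat-by-seat form of the classical optimality theorem. We include a proof for completeness.

**Proposition 1.** *Let $r(z)=\max_jg_j(z)$.*

*(a) For nested $\theta$, let $j(z)=\min\{j:\theta_j\ge z\}$. Then $\mathrm{Rev}(\theta)\ge\sum_{z=1}^Cg_{j(z)}(z)$.*

*(b) We have $\mathrm{OPT}=\mathrm{Rev}(\theta^*)=\sum_{z=1}^Cr(z)$. No policy whose sales to class $j$ are determined by $D_n,\dots,D_j$ earns more.*

### 2.2 The ladder method

**Ladders.** For $m\ge1$, let $\phi_j=1-(j-1)/m$. *Ladder $m$* is the instance with $m$ classes, which we call rungs. Rung $j$ has fare $\phi_j$. Its demand $X_j$ is the total demand of the original classes with fares in $(\phi_{j+1},\phi_j]$, so the $X_j$ are independent.

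We post a nested vector $\theta$ for the ladder by applying level $\theta_{j-1}$ to every class in rung $j$. Total sales per rung then follow (1). Writing $\mathrm{Rev}_m$ and $\mathrm{OPT}_m$ for revenues on the ladder, we have

$$\mathrm{OPT}-\mathrm{Rev}(\theta)\le\mathrm{OPT}_m-\mathrm{Rev}_m(\theta)+C/m.\tag{4}$$

Indeed, fares were rounded up by at most $1/m$, and $\mathrm{OPT}\le\mathrm{OPT}_m$ by Proposition 1(b) applied to the ladder. From now on, $g_j,u_j,\theta^*_j$ refer to the ladder under discussion.

**State.** The method stores a nondecreasing *ceiling* $h_1,\dots,h_m$, with $h_j=0$ for $j\le0$. The *floor* is the same vector shifted by five rungs, $\ell_j=h_{j-5}$. Set

$$L=\lceil4\log(2CT)\rceil,\qquad\delta(m,N)=600L\Big(\frac1{\sqrt N}+\frac mN\Big).$$

---

**Procedure 1.** Start with $m=1$, $h_1=C$ and $N=1$. Repeat the following *batch* until $T$ rounds have elapsed.

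1. *Play $5N$ rounds.* In each round, toss independent coins for $j=1,\dots,m-1$, each showing heads with probability $1/6$. Set $\tilde\theta_j=h_j$ on heads and $\tilde\theta_j=\ell_j$ on tails. Post
$$\theta_j=\max_{1\le i\le j}\tilde\theta_i,\qquad\theta_0=0,\qquad\theta_m=C.$$
For each rung, record the offer $w_i=x_i-\theta_{i-1}$ and the sales $s_i=\min\{X_i,w_i\}$.

2. *Fix sample sizes.* For $\ell_i<z\le C$, let $A_i(z)$ count how many of the first $N$ rounds have $w_i\ge z-\ell_{i-1}$. Put $K_i(z)=(A_i(z)-3L)_+$.

3. *Run backward induction.* For each rung $i$, sort the last $4N$ rounds by decreasing $w_i$, breaking ties by time. Let $s_{i,1},s_{i,2},\dots$ be the sales in that order. Starting from $\hat u_0=u_0$, compute for $i=1,\dots,m$
$$\hat g_i(z)=\frac1{K_i(z)}\sum_{k=1}^{K_i(z)}\hat u_{i-1}(z-s_{i,k}),\qquad\ell_i<z\le C,\tag{5}$$
with $\hat g_i(z)=0$ if $K_i(z)=0$, and
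$$\hat u_i(z)=\begin{cases}\phi_{i+1}&z\le\ell_i,\\ \min\{\phi_{i+1},\hat g_i(z)\}&\ell_i<z\le h_i,\\ \hat g_i(z)&h_i<z\le C.\end{cases}\tag{6}$$

4. *Lower the ceiling.* Let $b_j$ be the largest $z\in(\ell_j,h_j]$ with $\hat g_j(z)\ge\phi_{j+1}-\delta(m,N)$, or $b_j=\ell_j$ if there is none. Replace $h_j$ by $\min_{j\le i\le m}b_i$.

5. *Advance.* If $\delta(m,N)>1/(2m)$, double $N$. Otherwise move to ladder $2m$, with ceiling $h'_i=h_{\lceil i/2\rceil}$, and reset $N=1$.

---

A batch takes $O(mN(C+\log(2N)))$ arithmetic operations on the rung-level data. We have not optimized the constants.

The batch size is reset in step 5 because splitting a rung can be risky. The upper half of the rung may have no demand at all, and the short batches detect this cheaply.

## 3 Backward induction under coverage

We now study steps 2 and 3 for a general way of collecting data. Fix a ladder. We call integer vectors $(\ell,h)$ a *bracket* if $\ell_0=h_0=0$ and $0\le\ell_j\le\theta_j^*\le h_j\le C$ for all $j$. The pairs $(j,z)$ with $\ell_j<z\le h_j$ form the *band*.

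### 3.1 Removing the nonlinearity

Each minimum in (6) turns noise into bias, and one might expect $m$ such biases to add up. The next lemma shows that the error is controlled by an expression that is linear in the one-step residuals.

Write $P_iv(z)=\mathbb E\,v(z-X_i)$, where $v$ is held fixed and $X_i$ is a fresh draw. For $\ell_i<z\le C$, define

$$\xi_i(z)=\hat g_i(z)-P_i\hat u_{i-1}(z),\qquad R_i(z)=\xi_i(z)+P_iR_{i-1}(z).\tag{7}$$

Here $R_0=0$, and $R_i(z)=0$ for $z\le\ell_i$.

**Lemma 1.** *Suppose $(\ell,h)$ is a bracket and $|R_i(z)|\le\rho$ throughout the band. Then $|\hat g_i(z)-g_i(z)|\le2\rho$ throughout the band.*

*Proof.* We show by induction that $|\hat u_i-R_i-u_i|\le\rho$ for all $z\le C$. This is clear for $i=0$. For $z>\ell_i$, (7) gives $\hat g_i-R_i=P_i(\hat u_{i-1}-R_{i-1})$, and hence

$$|\hat g_i(z)-R_i(z)-g_i(z)|\le\rho.\tag{8}$$

There are three cases.

- If $z\le\ell_i$, then $\hat u_i-R_i=\phi_{i+1}=u_i$.
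- If $z>h_i$, then $\hat u_i=\hat g_i$ and $u_i=g_i$, so (8) applies.
- In the band, $\hat u_i-R_i=\min\{\phi_{i+1}-R_i,\ \hat g_i-R_i\}$. Each entry is within $\rho$ of the corresponding entry of $u_i=\min\{\phi_{i+1},g_i\}$.

This completes the induction, and the lemma follows from (8). ∎

### 3.2 Coverage

Unrolling (7) follows a random walk that starts in the band and decreases by $X_i$ at rung $i$. To observe a step from state $z$, we need a round in which rung $i$ was offered at least $z-\ell_{i-1}$ seats. We require such rounds to be about as frequent as the walk's need for them.

**Definition 1.** A random nested vector $\theta$, independent of the demands, *covers* $(\ell,h)$ if for all $1\le i\le j\le m$ and all $z$,

$$\mathbb P\big(h_j-X_j-\dots-X_{i+1}\ge z\big)\le15\,\mathbb P\big(w_i\ge z-\ell_{i-1}\big).$$

The sum of demands is empty when $i=j$.

**Proposition 2.** *Let $(\ell,h)$ be a bracket. Suppose the $5N$ rounds use i.i.d. vectors, independent of the demands, that cover it. Then with probability at least $1-7mCe^{-L}$,*
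$$|\hat g_j(z)-g_j(z)|\le\delta(m,N)\quad\text{throughout the band}.$$

The leading term of $\delta(m,N)$ does not involve $m$. The number of rungs enters only at order $1/N$.

## 4 Ladder theory

It remains to verify that Procedure 1 maintains a bracket, covers it, and earns nearly optimal revenue while doing so.

### 4.1 Bracketing guarantee

**Lemma 2.** *Let $h$ be nondecreasing with $h_m=C$. The vector posted in step 1 is nested, satisfies $\ell_j\le\theta_j\le h_j$, and covers $(\ell,h)$.*

*Proof.* The first two claims follow from the monotonicity of $h$.

For the third, fix $i\le j$. Consider the event that coin $j$ shows heads and coins $i-5,\dots,i-1$ show tails, ignoring indices that have no coin. This event is independent of the demands and has probability at least $\frac16(\frac56)^5>\frac1{15}$.

On this event, $x_j\ge\theta_j=h_j$ and $\theta_{i-1}=h_{i-6}=\ell_{i-1}$. By (1), $x_i\ge x_j-X_j-\dots-X_{i+1}$. Hence
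$$w_i+\ell_{i-1}\ge h_j-X_j-\dots-X_{i+1},$$
which proves coverage. ∎

Only six coins appear in this proof, however far apart $i$ and $j$ are. The levels in between can only leave more seats for rung $i$. A single round will rarely reveal an entire walk, but independence lets (5) use different rounds for different rungs.

We next compare consecutive ladders. Primes denote quantities of ladder $2m$.

**Lemma 3.** *For all $j\ge1$, we have $\theta^*_{j-1}\le\theta^{*\prime}_{2j}\le\theta^*_j$.*

Together with Proposition 2, these lemmas give the invariant of the procedure.

**Proposition 3.** *With probability at least $1-1/T$, at the start of every batch and for every $1\le j\le m$,*

$$\theta^*_j\le h_j\le\theta^*_{j+5}\qquad\text{and}\qquad g_j(h_j)\ge\phi_{j+1}-4\delta(m,N).\tag{9}$$

*Moreover, a ladder $m\ge2$ is reached only if $m\le\sqrt T/(600L)$.*

### 4.2 Regret guarantee

The next lemma charges errors once per seat, regardless of how many rungs there are.

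**Lemma 4.** *Let $\gamma\ge0$. If $\theta$ is nested, with $\theta_j\ge\theta^*_{j-5}$ and $g_j(\theta_j)\ge\phi_{j+1}-\gamma$ for all $1\le j\le m$, then*
$$\mathrm{OPT}_m-\mathrm{Rev}_m(\theta)\le C\max\{\gamma,5/m\}.$$

We now state the main result.

**Theorem 1.** *There is an absolute constant $c$ with the following property. For all $n,C,T$, all fares, and all independent demand distributions, Procedure 1 satisfies*
$$\mathrm{Reg}_T\le c\,C\sqrt T\log(2CT)$$
*with probability at least $1-1/T$, and also in expectation.*

*Proof.* Work on the event of Proposition 3. By Lemma 2 and (9), every vector posted in batch $(m,N)$ satisfies the hypotheses of Lemma 4 with $\gamma=4\delta(m,N)$. By (4), each round of the batch costs at most $C(6/m+4\delta(m,N))$.

A batch is started only if $N=1$ or $\delta(m,N/2)>1/(2m)$. Since $\delta(m,N/2)\le2\delta(m,N)$, in either case

$$\delta(m,N)>1/(4m).\tag{10}$$

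Each round therefore costs at most $28C\delta(m,N)$, and the whole batch costs $O(CL(\sqrt N+m))$.

By (10), $\sqrt N\le4800Lm$. Also $N\le T$. Since $N$ doubles, summing over the batches of ladder $m$ gives

$$\sum_N(\sqrt N+m)\le4\min\{\sqrt T,\,4800Lm\}+m\log_2(2T).$$

This is $O(\sqrt T)$ for $m=1$, and $O(Lm)$ for every $m$. The values $m\ge2$ that occur are powers of two bounded by $\sqrt T/(600L)$, so together they also contribute $O(\sqrt T)$. The total regret is $O(CL\sqrt T)$.

Finally, $\mathrm{Reg}_T\le CT$ always, so the failure event adds at most $C$ to the expectation. ∎

Counting seats in lots removes $C$ from the logarithm. It also handles the *divisible* model, in which capacity, demands and protection levels are real numbers.

**Corollary 1.** *For $T\ge2$, in both the integer and the divisible model, a polynomial-time learner that sees only sales has $\mathbb E\,\mathrm{Reg}_T=O(C\sqrt T\log T)$.*

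### 4.3 Can the guarantee be strengthened?

The rate can be improved by at most the logarithmic factor.

**Proposition 4.** *For all $C$ and $T$, every learner has $\mathbb E\,\mathrm{Reg}_T\ge C\sqrt T/32$ on some instance with two independent classes, even if it observes the demands.*

The independence assumption cannot be dropped. In the next result, rounds are still i.i.d. and the benchmark is still the best nested vector.

**Proposition 5.** *Suppose demands may be dependent across classes. For $C=1$ and $n=\lceil T^{1/3}\rceil+5$, every learner that sees only sales has $\mathbb E\,\mathrm{Reg}_T\ge T^{2/3}/96$ on some instance.*

## 5 Discussion

We have shown that the minimax regret of learning nested protection levels from sales lies between $C\sqrt T$ and $C\sqrt T\log T$, up to constants, for every $n\ge2$.

**What the learner estimates.** The ladder method does not try to recover the demand distributions. It estimates seat values only in the band, and each part of a distribution is observed roughly in proportion to its influence on those values.

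**Future work.** We do not know whether any part of the factor $\log T$ is necessary. Our result also does not address the original recursion of van Ryzin and McGill, and it would be useful to know whether such a simple update can have class-free regret. Finally, our merging of classes relies on low fares booking first. Other arrival orders would need a different argument.

## Appendix A: Proofs for Sections 2–4

### A.1 Proof of Proposition 1

*Part (a).* For $x\ge\theta_{j-1}$, let $V_j(x)$ be the expected revenue from classes $j,\dots,1$ under $\theta$ when $x$ seats remain. Let $V_0=0$ and $\Delta V_j(z)=V_j(z)-V_j(z-1)$. For $z>\theta_{j-1}$, (1) gives

$$\Delta V_j(z)=\mathbb E\big[f_j\mathbb 1\{z-D_j\le\theta_{j-1}\}+\Delta V_{j-1}(z-D_j)\mathbb 1\{z-D_j>\theta_{j-1}\}\big].$$

We have $f_j\ge u_{j-1}$ and $g_{j-1}\ge u_{j-1}$, and $\Delta V_0=u_0=0$ at positive arguments. Induction on $j$ therefore gives $\Delta V_j(z)\ge g_j(z)$ for $z>\theta_{j-1}$. Since $V_j(\theta_{j-1})=V_{j-1}(\theta_{j-1})$,

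$$\mathrm{Rev}(\theta)=V_n(C)=\sum_j\sum_{\theta_{j-1}<z\le\theta_j}\Delta V_j(z)\ge\sum_{z=1}^Cg_{j(z)}(z).$$

*Part (b).* For $1\le z\le C$, let $r_j(z)=\max_{i\le j}g_i(z)$ and $r_0(z)=0$. We record two facts.

- **(F1)** If $z\le\theta^*_{j-1}$, then $g_j(z)=f_j\le r_{j-1}(z)=r_j(z)$. This holds because $g_{j-1}(z)\ge f_j$, so $u_{j-1}(z)=f_j$, and (3) applies.
- **(F2)** If $z>\theta^*_{j-1}$, then $r_j(z)=g_j(z)$ and $r_{j-1}(z)=u_{j-1}(z)\le f_j$. Indeed, for $1\le i<j$ we have $z>\theta_i^*$, so $g_i(z)=u_i(z)\le g_{i+1}(z)$.

Let $W_j(x)=\sum_{z=1}^xr_j(z)$. We claim that

$$W_j(x)=\mathbb E\max_{(x-D_j)_+\le y\le x}\{f_j(x-y)+W_{j-1}(y)\}.\tag{11}$$

By (F1) and (F2), the maximand is nondecreasing in $y$ up to $\theta^*_{j-1}$ and nonincreasing afterwards. A maximizer is thus $y=\min\{x,\max\{\theta^*_{j-1},x-D_j\}\}$.

Both sides of (11) vanish at $x=0$. For $z\le\theta^*_{j-1}$, the increment of the right side from $z-1$ to $z$ is $r_{j-1}(z)=r_j(z)$. For $z>\theta^*_{j-1}$, it is $\mathbb E\,u_{j-1}(z-D_j)=g_j(z)=r_j(z)$. This proves (11).

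By independence and induction, no policy of the stated kind earns more than $W_n(C)=\sum_zr(z)$. Conversely, if $\theta^*_{j-1}<z\le\theta^*_j$, then $g_j(z)=r_j(z)$, and $g_j(z)\ge f_{j+1}\ge g_i(z)$ for all $i>j$. So $g_j(z)=r(z)$, and part (a) shows that $\theta^*$ attains the bound. ∎

### A.2 Proof of Proposition 2

We use two standard inequalities.

- *Freedman (1975).* Consider a martingale with increments bounded in absolute value by $b$. For fixed $v$, with probability at most $2e^{-L}$ its predictable quadratic variation is at most $v$ while its absolute value exceeds $\sqrt{2vL}+2bL/3$.
- *Hardy.* The averaging operator $\sigma\mapsto y^{-1}\int_0^y\sigma$ has norm at most 2 on $L^2(0,1)$. By Cauchy–Schwarz, it follows that
$$\int_0^1\!\!\int_0^1\frac{\sigma(y)\sigma(y')}{\max\{y,y'\}}\,dy\,dy'\le4\int_0^1\sigma^2.\tag{12}$$

The functions $g_i,\hat g_i,\hat u_i$ take values in $[0,1]$, so we may assume $\delta(m,N)\le1$. Put $\alpha=\sqrt{L/N}$ and $\beta=mL/N\le1/600$. A *cell* is a pair $(i,z)$ with $\ell_i<z\le C$. There are at most $mC$ cells.

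**Step 1: removing the censoring.** Let $\lambda_i(z)=N\,\mathbb P(w_i\ge z-\ell_{i-1})$. Let $B_i(z)$ count how many of the last $4N$ rounds have $w_i\ge z-\ell_{i-1}$. By the Chernoff and Bernstein bounds for binomial variables, except with probability $3mCe^{-L}$, every cell satisfies

$$\lambda_i(z)/2-L\le A_i(z)\le2\lambda_i(z)+2L,\qquad B_i(z)\ge2\lambda_i(z)-L.\tag{13}$$

In that case $K_i(z)\le B_i(z)$, so every round used in (5) has $w_i\ge z-\ell_{i-1}$.

Let $X_{i,k}$ be the demand behind the sale $s_{i,k}$. For the rounds used in (5), either $s_{i,k}=X_{i,k}$, or both $z-s_{i,k}$ and $z-X_{i,k}$ are at most $\ell_{i-1}$. The function $\hat u_{i-1}$ is constant on that range. Thus on the event (13), replacing sales by demands in (5) changes nothing. From here on we analyze the recursion with this replacement made, without conditioning on the counts $B_i(z)$.

The sorting order for rung $i$ depends only on the posted vectors and on the demands of rungs $i+1,\dots,m$. Given these, $X_{i,1},\dots,X_{i,4N}$ are i.i.d. copies of $X_i$. It follows that the whole array $(X_{i,k})$ has independent entries. The array is also independent of the first $N$ rounds.

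We condition on those first $N$ rounds and assume that they satisfy the bounds on $A_i(z)$ in (13). The numbers $K_i(z)$ are now constants, and $\hat u_{i-1}$ depends only on rows $1,\dots,i-1$ of the array. By Hoeffding's inequality, except with probability $2mCe^{-L}$,

$$|\xi_i(z)|\le\sqrt{L/(2K_i(z))}\quad\text{for every cell with }K_i(z)\ge1.\tag{14}$$

**Step 2: the walk.** Fix $(j,z_0)$ in the band. Using fresh demands, let $Z_j=z_0$ and $Z_{i-1}=Z_i-X_i$. For $1\le i\le j$, define

$$d_i(z)=\mathbb P\big(Z_i=z,\text{ and }Z_l>\ell_l\text{ for }i\le l\le j\big),\qquad\bar d_i(z)=\sum_{z'\ge z}d_i(z').$$

These weights do not depend on the data. Unrolling (7) gives

$$R_j(z_0)=\sum_{i\le j}\sum_zd_i(z)\xi_i(z).\tag{15}$$

Since $z_0\le h_j$, coverage gives $\bar d_i(z)\le15\lambda_i(z)/N$.

Call a cell *rare* if $\lambda_i(z)<16L$, and *common* otherwise. On each rung the rare cells form an upper interval in $z$. Applying the preceding bound at its lowest point shows that their total weight is at most $240L/N$. Over all rungs, rare cells have weight at most $240\beta$.

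For a common cell, (13) gives $K_i(z)\ge\lambda_i(z)/2-4L\ge\lambda_i(z)/4$. Hence

$$K_i(z)\ge\max\{1,\ N\bar d_i(z)/60\}.\tag{16}$$

For a fixed rung, associate $z$ with the interval $(\bar d_i(z)-d_i(z),\,\bar d_i(z)]$. These intervals are disjoint subsets of $(0,1]$. By (16),

$$\sum_{z\text{ common}}\frac{d_i(z)}{\sqrt{K_i(z)}}\le\sqrt{\frac{60}N}\int_0^1\frac{dy}{\sqrt y}\le\frac{16}{\sqrt N}.\tag{17}$$

**Step 3: total variance.** Let $\sigma_i^2=P_i(\hat u_{i-1}^2)-(P_i\hat u_{i-1})^2$, and let
$$Q=\sum_{i\le j}\sum_zd_i(z)\sigma_i^2(z).$$
At every cell, $0\le\hat u_i\le\hat g_i\le1$. Therefore

$$P_i(\hat u_{i-1}^2)-\hat u_i^2=\sigma_i^2+(\hat g_i-\xi_i)^2-\hat u_i^2\ge\sigma_i^2-2|\xi_i|.$$

Multiply by $d_i(z)$ and sum over cells. The left side telescopes to the expected change in $\hat u_i(Z_i)^2$ along the walk, stopped when $Z_i\le\ell_i$ or $i=0$. This change is at most 1. So on the event (14), using (17),

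$$Q\le1+2\sum_{i,z}d_i(z)|\xi_i(z)|\le1+480\beta+24m\alpha\le2+24m\alpha.\tag{18}$$

**Step 4: concentration.** The common cells contribute $\sum_{i,k}Y_{i,k}$ to (15), where

$$Y_{i,k}=\sum_{\substack{z\text{ common}\\K_i(z)\ge k}}\frac{d_i(z)}{K_i(z)}\Big(\hat u_{i-1}(z-X_{i,k})-P_i\hat u_{i-1}(z)\Big).$$

Ordered by increasing $i$ and then by $k$, these are martingale differences. By (17), $|Y_{i,k}|\le16/\sqrt N$.

By Minkowski's inequality, the conditional variances on rung $i$ sum to at most

$$\sum_k\Bigg(\sum_{\substack{z\text{ common}\\K_i(z)\ge k}}\frac{d_i(z)\sigma_i(z)}{K_i(z)}\Bigg)^2=\sum_{z,z'\text{ common}}\frac{d_i(z)\sigma_i(z)\,d_i(z')\sigma_i(z')}{\max\{K_i(z),K_i(z')\}}\le\frac{240}N\sum_zd_i(z)\sigma_i^2(z).$$

The last step uses (16), and then (12) for the step function equal to $\sigma_i(z)$ on the interval of $z$.

On the event (14), the predictable quadratic variation is therefore at most $v=240(2+24m\alpha)/N$, by (18). Since $m\alpha^2=\beta$,

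$$\sqrt{2vL}=\sqrt{960\alpha^2+11520\alpha\beta}\le85\alpha+54\beta.$$

Apply Freedman's inequality and add back the rare cells. On the event (14), except with probability $2e^{-L}$,

$$|R_j(z_0)|\le85\alpha+54\beta+\frac{11L}{\sqrt N}+240\beta\le\frac{\delta(m,N)}2.$$

A union bound over the band brings the total failure probability to at most $7mCe^{-L}$. Lemma 1 finishes the proof. ∎

### A.3 Proof of Lemma 3

The claim is trivial for $j>m$. Let $\eta=1/(2m)$. Rung $j$ splits into rungs $2j-1$ and $2j$, with independent demands that sum to $X_j$. The fares satisfy $\phi'_{2j}=\phi_j-\eta$ and $\phi'_{2j+1}=\phi_{j+1}$.

We show by induction that $u_j-\eta\le u'_{2j}\le u_j$, which is clear for $j=0$. Put
$$q(z)=\mathbb E\,u_{j-1}(z-X'_{2j-1})\le\phi_j.$$
The inductive hypothesis gives $q-\eta\le g'_{2j-1}\le q$. Since $q-\eta\le\phi_j-\eta$, the same bounds hold for $u'_{2j-1}=\min\{\phi_j-\eta,\,g'_{2j-1}\}$. Averaging over $X'_{2j}$ gives

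$$g_j-\eta\le g'_{2j}\le g_j.\tag{19}$$

Taking the minimum with $\phi_{j+1}$ completes the induction.

The upper bound in (19) gives $\theta^{*\prime}_{2j}\le\theta^*_j$. At $z=\theta^*_{j-1}$ we have $g_j(z)=\phi_j$, so $g'_{2j}(z)\ge\phi_j-\eta\ge\phi'_{2j+1}$. This gives $\theta^{*\prime}_{2j}\ge\theta^*_{j-1}$. ∎

### A.4 Proof of Proposition 3

Ladder $m\ge2$ follows a completed batch with $\delta(m/2,N)\le1/m$ and $N\le T$. This implies $m\le\sqrt T/(600L)$.

The ceiling is always nondecreasing. We always have $h_m=C$, because $\phi_{m+1}=0$ and so every seat passes the test in step 4 at $j=m$.

The first part of (9) holds initially. The second part holds whenever $N=1$, since $\delta(m,1)\ge1$.

Suppose (9) holds at the start of a batch. Then $\ell_j=h_{j-5}\le\theta^*_j\le h_j$, so $(\ell,h)$ is a bracket. By Lemma 2, Proposition 2 applies conditionally on the past. Assume its conclusion holds, and write $\delta=\delta(m,N)$.

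Either $\theta^*_j=\ell_j$, or $\theta_j^*$ lies in the band and passes the test in step 4. Hence $\theta^*_j\le b_j\le h_j$. Also $g_j(b_j)\ge\phi_{j+1}-2\delta$: either $b_j$ passed the test, or $b_j=\ell_j\le\theta^*_j$. Since $\theta^*$ is nested, the new ceiling lies in $[\theta^*_j,b_j]$. It therefore satisfies the first part of (9), as well as

$$g_j(h_j)\ge\phi_{j+1}-2\delta.\tag{20}$$

If $N$ is doubled, then (20) gives the second part of (9), because $\delta(m,N)\le2\delta(m,2N)$.

If the ladder is refined, then $2\delta\le1/m$. For $j<m$, (3) and (20) give $g_{j+1}(h_j)\ge u_j(h_j)\ge\phi_{j+2}$. Thus $h_j\le\theta^*_{j+1}$, which also holds for $j=m$. With $j=\lceil i/2\rceil$, Lemma 3 now yields

$$\theta^{*\prime}_i\le\theta^{*\prime}_{2j}\le\theta^*_j\le h_j=h'_i\le\theta^*_{j+1}\le\theta^{*\prime}_{2j+4}\le\theta^{*\prime}_{i+5}.$$

So (9) holds on the new ladder.

There are at most $T$ completed batches, each with $m\le T$. The total failure probability is at most $7CT^2e^{-L}\le1/T$. ∎

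### A.5 Proof of Lemma 4

Fix a seat $z$ and let $j=j(z)$, so that $\theta_{j-1}<z\le\theta_j$. For $i>j$,

$$g_i(z)\le\phi_{j+1}\le g_j(\theta_j)+\gamma\le g_j(z)+\gamma.$$

For $i\le j$, we claim that $g_i(z)\le\phi_j+5/m$. If $i\ge j-5$, this follows from $g_i\le\phi_i$. If $i<j-5$, then $z>\theta_{j-1}\ge\theta^*_{j-6}$, and (F2) gives $g_i(z)\le g_{j-5}(z)\le\phi_{j-5}$.

By (F1) and (F2), $g_j(z)$ equals either $\phi_j$ or $r_j(z)$. In both cases $r_j(z)\le g_j(z)+5/m$. Hence $r(z)-g_j(z)\le\max\{\gamma,5/m\}$. Sum over $z$ and apply Proposition 1. ∎

### A.6 Proof of Corollary 1

We begin with a stability bound. Take two instances with the same $q$ fares, whose capacities, protection levels and demands each differ by at most $\kappa$. By (1), their inventories differ by at most $(q+1)\kappa$. Realized revenue equals $\sum_{j=1}^q(f_j-f_{j+1})x_j-x_0$, so the revenues differ by at most $2(q+1)\kappa$. Rounding to arbitrarily fine lots and passing to the limit shows that (4) also holds in the divisible model.

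In the integer model with $C\le T$, Theorem 1 already suffices. Otherwise take the lot size $\kappa=\lceil C/T\rceil$. In the divisible model take $\kappa=C/T$. In both cases $\kappa\le2C/T$.

Pass to ladder $q=\lceil\sqrt T\rceil$. Form a virtual instance with $\lfloor C/\kappa\rfloor\le T$ lots of capacity and demands of $\lceil X_j/\kappa\rceil$ lots. Run Procedure 1 on the virtual instance, and post its protection levels, converted to seats, in the real one.

Measured in seats, the virtual inventory $x'_j$ never exceeds the real inventory $x_j$, by (1). The virtual sale therefore equals
$$\min\{\kappa\lceil s_j/\kappa\rceil,\ x'_j-\theta_{j-1}\},$$
and can be computed from real sales.

By (4) and two applications of the stability bound, real regret exceeds virtual regret by at most $C/q+4(q+1)\kappa=O(C/\sqrt T)$ per round. By Theorem 1, the expected virtual regret is $O(C\sqrt T\log(2T^2))$. ∎

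## Appendix B: Negative results

### B.1 Proof of Proposition 4

Let $f_2=1/2$ and $D_2=C$. Let $D_1$ equal $C$ with probability $1/2\pm\varepsilon$ and $0$ otherwise, where $\varepsilon=1/(8\sqrt T)$. A round has regret $\varepsilon(C-\theta_1)$ under the plus sign and $\varepsilon\theta_1$ under the minus sign.

The relative entropy between the two laws of the entire history is at most $16\varepsilon^2T=1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$. The two expected regrets therefore sum to at least $\varepsilon CT/2=C\sqrt T/16$. ∎

### B.2 Proof of Proposition 5

We embed a multi-armed bandit, in the manner of Kleinberg and Leighton (2003). Let $M=n-1=\lceil T^{1/3}\rceil+4$, and choose distinct fares $f_2>\dots>f_{M+1}$ in $[1/3,2/3]$. Since $C=1$, a nested vector amounts to an action $a\in\{1,\dots,M+1\}$ that opens classes $1,\dots,a$.

Define a base law $\mathbb P_0$ as follows.

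- With probability $1/2$, classes $2,\dots,n$ have no demand, and $D_1$ is Bernoulli$(1/2)$.
- Otherwise, a single uniformly random class $J\in\{2,\dots,M+1\}$ has unit demand among classes $2,\dots,n$, and $D_1$ is Bernoulli$(f_J)$.

All actions have the same revenue under $\mathbb P_0$.

For $k\in\{2,\dots,M\}$, obtain $\mathbb P_k$ by lowering the probability of $D_1=1$ by $1/4$ when $J=k$, and raising it by $1/4$ when $J=k+1$. If both of these classes are open, the seat is gone before the change can be seen. If both are closed, the two changes cancel. So only action $k$ has a different law of sales.

Under action $k$, probability $\varepsilon=1/(8M)$ moves from "no sale" to "sale to class 1". This action is therefore better than all others by $\varepsilon$. Both outcomes have probability at least $1/4$ under either law, so each play of action $k$ contributes relative entropy at most $8\varepsilon^2$.

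Let $N_k$ count the plays of action $k$, and choose $k$ with $\mathbb E_0N_k\le T/(M-1)$. The chain rule and Pinsker's inequality give

$$\mathbb E_kN_k\le\frac T{M-1}+T\sqrt{\frac{4\varepsilon^2T}{M-1}}\le\frac T4+\frac T4.$$

The expected regret under $\mathbb P_k$ is at least $\varepsilon T/2=T/(16M)\ge T^{2/3}/96$. ∎
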